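# A Common-Factor Proof of the Separability Theorem for Mixtures of DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are pooled from several directed acyclic graphs (DAGs), two variables that are adjacent in none of them can remain dependent under every conditioning set. Varıcı et al. (2024a) characterized these *emergent edges* for tree-structured DAGs. Their proof combines a Markov theorem for mixtures, a preliminary theorem for general DAGs, and a case analysis of open paths. This paper gives a short proof of the full characterization, for any number of components, that needs neither theorem. Specifically, the harder direction is reduced to one identity: after marginalization, the factors that contain one of the two variables are the same in every component, so they can be taken out of the mixture sum. The same identity yields the known sufficient conditions for general DAGs and the known bound on the size of a separating set. Finally, the identity is shown to account for every separable pair in a mixture of arbitrary DAGs.

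## 1 Introduction

### 1.1 Motivation

Constraint-based causal discovery starts by finding the pairs of variables that some conditioning set makes independent. For a single DAG and a faithful distribution, these are exactly the non-adjacent pairs. In a mixture of DAGs, the hidden component label creates further dependencies, and the components may disagree on the causal order. Interpreting a learned skeleton therefore requires knowing which of its edges are produced by mixing alone.

The main theorem of Varıcı et al. (2024a) answers this question for tree-structured components. It is their Theorem 3 for two components and their Theorem 6 for any number. One direction only requires exhibiting an open path. Most of the work lies in the other direction, which requires a set that separates the pair in all components at once and also removes the dependence caused by the label.

### 1.2 Contribution

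We prove that direction by factoring the mixture density directly. The contributions are as follows.

- We write the three cases of the theorem as one symmetric condition and prove it using one conditioning set. The only outside fact used is the factorization criterion for conditional independence.
- We obtain the sufficient conditions for general DAGs and the bound on separating sets (Varıcı et al., 2024a, Theorem 2 and Lemma 1) as short corollaries.
- We extend the characterization to arbitrary component DAGs, which that study leaves open. The proof for trees does not depend on this extension.

### 1.3 Related Work

**Separability in a mixture of DAGs.** Saeed et al. (2020) introduce the composite DAG and prove that the mixture is Markov with respect to it. The last step of their proof takes a shared conditional density out of the mixture sum, and we borrow that step. They derive the shared density from an assumed d-separation, whereas we read a shared factor off the component factorizations. The study by Varıcı et al. (2024a) is the closest to this paper and contains the only earlier proof of the characterization that we know. Our inseparability argument is theirs, with its three cases merged. Sets of the same form as our separating set also occur among their cases. Varıcı et al. (2024b) build on the characterization to design interventions.

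**Ancestral sets and invariant blankets.** Restricting a DAG to an ancestral set and splitting its factors into two groups is the classical method of Lauritzen et al. (1990). Our separating set is a Markov blanket (Pearl, 1988) within such a set. It is related to the *stable blanket* of Pfister et al. (2021), which omits intervened children and their descendants to keep a regression invariant across environments. In their setting, all environments share one graph.

**Separability in a single graph.** With latent variables, inseparable pairs are characterized by inducing paths (Verma & Pearl, 1990; Richardson & Spirtes, 2002). Meek & Sadeghi (2026) study separability in a broader class of mixed graphs. These results concern one graph with a freely chosen conditioning set, whereas in a composite DAG all copies of a node must be conditioned on together.

## 2 Separability Framework

We use the model of Varıcı et al. (2024a), with $m\ge 2$ components.

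**DAG models.** Let $\mathcal G_1,\dots,\mathcal G_m$ be DAGs on a finite set $\mathbf V$. A DAG is *tree-structured* if its underlying undirected graph is a tree. The parents, children, and proper ancestors of $v$ in $\mathcal G_\ell$ are $\mathrm{pa}_\ell(v)$, $\mathrm{ch}_\ell(v)$, and $\mathrm{an}_\ell(v)$. These notations extend to sets by taking unions. A superscript $+$ adds the argument itself, e.g., $\mathrm{an}^+_\ell(A)\triangleq A\cup\mathrm{an}_\ell(A)$. We write $u\rightsquigarrow v$ for a directed path of positive length. Two distinct nodes are *non-adjacent* if no component has an edge between them.

**Probability models.** The component densities, taken with respect to a common product measure, and their mixture with weights $q$ are

$$p_\ell(x)=\prod_{v\in\mathbf V}p_\ell(x_v\mid x_{\mathrm{pa}_\ell(v)})\,,\qquad p_{\rm M}(x)\triangleq\sum_{\ell=1}^m q(\ell)\,p_\ell(x)\,.\tag{1}$$

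The factor indexed by $v$ is the *mechanism* of $v$. The set $\Delta$ consists of the nodes whose mechanism is not the same function in all components. As in the original model, the parents of $v$ are exactly the other variables on which its mechanism depends. Equal functions depend on the same variables, so

$$v\notin\Delta\quad\Longrightarrow\quad \mathrm{pa}_1(v)=\dots=\mathrm{pa}_m(v)\,.\tag{2}$$

For such nodes we drop the subscript $\ell$ from the parents and the mechanism.

We use the standard *factorization criterion* (Lauritzen, 1996, Section 3.1): if a joint density has the form $p(x_i,x_j,x_S)=f(x_i,x_S)\,g(x_j,x_S)$ with $f,g\geq 0$, then $X_i\perp\!\!\!\perp X_j\mid X_S$.

**Definition 1 (Separability)** *Nodes $i$ and $j$ are separable if $X_i\perp\!\!\!\perp X_j\mid X_S$ under $p_{\rm M}$ for some $S\subseteq\mathbf V\setminus\{i,j\}$. We then say that $S$ separates them. A non-adjacent inseparable pair is an emergent edge.*

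**Definition 2 (Composite DAG (Saeed et al., 2020))** *The composite DAG consists of disjoint copies of $\mathcal G_1,\dots,\mathcal G_m$ and one more node $y$, with an edge $y\to v_\ell$ for every $v\in\Delta$ and every $\ell$. Here $v_\ell$ is the copy of $v$ in $\mathcal G_\ell$. The set of all copies of the nodes in $S\subseteq \mathbf V$ is $\bar S$.*

An interior node of a path is a *collider* if both of its edges on the path point to it. A path in the composite DAG is *open* given $\bar S$ if none of its interior non-colliders is in $\bar S$, and each of its colliders is in $\bar S$ or has a descendant in $\bar S$.

**Definition 3 (Mixture Faithfulness)** *The mixture is faithful if, whenever $S$ separates $i$ and $j$, no path between a copy of $i$ and a copy of $j$ is open given $\bar S$.*

This is the pairwise form of the standing assumption of Varıcı et al. (2024a), and we assume it throughout. One new definition is needed.

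**Definition 4 (Departure Set)** *The departure set from $i$ to $j$ consists of $i$ and the first step of every directed path from $i$ to $j$ in any component:*

$$K_{ij}\triangleq\{i\}\cup\bigcup_{\ell=1}^m\big(\mathrm{ch}_\ell(i)\cap\mathrm{an}_\ell(j)\big)\,.\tag{3}$$

## 3 Objective

The question is the following: *which non-adjacent pairs are inseparable, and how directly can this be shown from (1)?* We pursue two objectives.

**Objective 1:** finding a condition under which the mixture density visibly factors.

**Objective 2:** showing that, for trees, every non-adjacent pair either meets this condition or is joined by an open path under every conditioning set.

## 4 Separability Analysis

We address Objective 1 for arbitrary DAGs and then Objective 2 for trees. The proofs are in Appendix A.

### 4.1 A Common Factor in General Graphs

**Lemma 1 (Common Factor)** *Let $i\in K\subseteq\mathbf V\setminus\Delta$ and $j\in\mathbf V$. Suppose that*

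*(a) $j\notin\mathrm{pa}^+(K)$, and*

*(b) $\mathrm{ch}_\ell(i)\cap\mathrm{an}^+_\ell(K\cup\{j\})\subseteq K$ for every $\ell$.*

*Then $S\triangleq\mathrm{pa}^+(K)\setminus\{i\}$ separates $i$ and $j$.*

Condition (b) says that, once we keep only $K\cup\{j\}$ and its ancestors, $x_i$ appears only in the mechanisms of $K$. Those mechanisms are shared by all components, and by (a) they do not involve $x_j$.

The choice $K=\{i\}$ already gives the known result for general DAGs. Call a directed path *$\Delta$-through* if it contains a node of $\Delta$. Endpoints count, as they do in the original proof.

**Corollary 1 (Varıcı et al., 2024a, Theorems 2 and 5)** *Let $i$ and $j$ be non-adjacent in a mixture of arbitrary DAGs.*

**Case 1)** *If $i,j\in\Delta$, the pair is inseparable.*

**Case 2)** *If $i,j\notin\Delta$, the pair is separable unless one component has a $\Delta$-through path from $i$ to $j$ and another has one from $j$ to $i$.*

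**Case 3)** *If $i\notin\Delta$ and $j\in\Delta$, the pair is separable unless some component has a $\Delta$-through path from $i$ to $j$.*

### 4.2 Separability in Tree Mixtures

The choice $K=K_{ij}$ gives the main theorem.

**Theorem 1 (Varıcı et al., 2024a, Theorems 3 and 6)** *Let $\mathcal G_1,\dots,\mathcal G_m$ be tree-structured, and let $i$ and $j$ be non-adjacent. Then*

$$i\text{ and }j\text{ are inseparable}\iff K_{ij}\cap\Delta\neq\emptyset\ \text{ and }\ K_{ji}\cap\Delta\neq\emptyset\,.\tag{4}$$

Expanding (3) gives the three cases of the original statement.

**Case 1)** If $i,j\in\Delta$, the pair is inseparable.

**Case 2)** If $i,j\notin\Delta$, the pair is inseparable exactly when one component contains $i\to u\rightsquigarrow j$ and another contains $j\to v\rightsquigarrow i$, with $u,v\in\Delta$.

**Case 3)** If $i\notin\Delta$ and $j\in\Delta$, the pair is inseparable exactly when some component contains $i\to u\rightsquigarrow j$ with $u\in\Delta$.

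**Size of the separating set.** The proof separates every separable pair by $\mathrm{pa}^+(K_{ij})\setminus\{i\}$, possibly after exchanging $i$ and $j$. Let $d$ be the largest in-degree in any component. Each tree contributes at most one child of $i$ to $K_{ij}$, and that child has at most $d-1$ other parents. Adding the parents of $i$, the set has at most $(m+1)d$ nodes. For $m=2$, this is the bound $3d$ of Varıcı et al. (2024a, Lemma 1).

**Comparison with the original proof.** The two proofs differ in how they establish separability.

| Ingredient | Original proof | This proof |
|---|---|---|
| Markov theorem of Saeed et al. (2020) | used | not used |
| Corollary 1 as a preliminary step | used | not used |
| Conditioning sets examined | five | one |
| Analysis of the colliders on an open path | for each set | none |
| Cases 2 and 3 | separate arguments | one argument |
| More than two components | separate extension | same argument |

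**Remark 1** *The tree structure is used once in the proof, to rule out an edge $i\to u$ alongside a longer directed path from $i$ to $u$. Hence, Theorem 1 holds for all components without such shortcuts, i.e., for transitively reduced DAGs.*

## 5 Discussion

**Summary.** In a mixture of trees, a non-adjacent pair is separable exactly when one of its two departure sets avoids $\Delta$. The mechanisms of that set form a factor common to all components, and this factor gives the conditional independence.

**Limitations.** As in the original theorem, inseparability relies on mixture faithfulness, although Lemma 1 does not. We do not revisit the edge orientation results of Varıcı et al. (2024a).

**Future work.** Appendix B decides separability when arbitrary components and $\Delta$ are given. Using this criterion to guide conditional independence tests when the components are unknown is a natural next step.

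## References

Steffen L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

Steffen L. Lauritzen, A. Philip Dawid, Birgitte N. Larsen, and Hanns-Georg Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

Christopher Meek and Kayvan Sadeghi. Characterizing and identifying separable graphical models. *arXiv:2607.01057*, 2026.

Judea Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

Niklas Pfister, Evan G. Williams, Jonas Peters, Ruedi Aebersold, and Peter Bühlmann. Stabilizing variable selection and regression. *Annals of Applied Statistics*, 15(3), 2021. arXiv:1911.01850.

Thomas Richardson and Peter Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030, 2002.

Basil Saeed, Snigdha Panigrahi, and Caroline Uhler. Causal structure discovery from distributions arising from mixtures of DAGs. In *Proc. International Conference on Machine Learning*, 2020. arXiv:2001.11940.

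Burak Varıcı, Dmitriy Katz-Rogozhnikov, Dennis Wei, Prasanna Sattigeri, and Ali Tajer. Separability analysis for causal discovery in mixture of DAGs. *Transactions on Machine Learning Research*, 2024a.

Burak Varıcı, Dmitriy Katz-Rogozhnikov, Dennis Wei, Prasanna Sattigeri, and Ali Tajer. Interventional causal discovery in a mixture of DAGs. In *Proc. Advances in Neural Information Processing Systems*, 2024b. arXiv:2406.08666.

Thomas Verma and Judea Pearl. Equivalence and synthesis of causal models. In *Proc. Conference on Uncertainty in Artificial Intelligence*, 1990.

## A Proofs of the Main Results

Sections A.1 and A.2 together are the complete proof of Theorem 1.

### A.1 Proof of Lemma 1

The set $A_\ell\triangleq\mathrm{an}^+_\ell(K\cup\{j\})$ contains $S\cup\{i,j\}$ and is closed under taking parents in $\mathcal G_\ell$. Integrating the other variables out of $p_\ell$ in reverse topological order leaves

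$$p_\ell(x_{A_\ell})=\underbrace{\prod_{v\in K}p(x_v\mid x_{\mathrm{pa}(v)})}_{f(x_i,\,x_S)}\ \cdot\prod_{v\in A_\ell\setminus K}p_\ell(x_v\mid x_{\mathrm{pa}_\ell(v)})\,.\tag{5}$$

The first product does not depend on $\ell$, since $K$ avoids $\Delta$. The second does not contain $x_i$, by (b). Integrating out the remaining variables outside $S\cup\{i,j\}$ therefore leaves $f$ unchanged and turns the second product into a function $g_\ell(x_j,x_S)$. Hence,

$$p_{\rm M}(x_i,x_j,x_S)=f(x_i,x_S)\sum_{\ell=1}^m q(\ell)\,g_\ell(x_j,x_S)\,.\tag{6}$$

By (a), $j\notin S\cup\{i\}$, and the factorization criterion gives $X_i\perp\!\!\!\perp X_j\mid X_S$. ∎

### A.2 Proof of Theorem 1

**Separability.** By symmetry, suppose that $K\triangleq K_{ij}$ avoids $\Delta$. We check the two conditions of Lemma 1.

(a) Since $i$ and $j$ are non-adjacent, $j\notin K\cup\mathrm{pa}(i)$. Each $u\in K\setminus\{i\}$ is an ancestor of $j$ in some component. So $j$ is not a parent of $u$ in that component, nor in any other, by (2).

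(b) Let $w\in\mathrm{ch}_\ell(i)\setminus K$. Then $w\ne j$ by non-adjacency. In $\mathcal G_\ell$, the node $w$ is not an ancestor of $j$, by (3), and not an ancestor of $i$, by acyclicity. It is not an ancestor of any $u\in K\setminus\{i\}$ either: by (2), the tree $\mathcal G_\ell$ contains the edge $i\to u$, so it cannot also contain $i\to w\rightsquigarrow u$. Thus $w\notin\mathrm{an}^+_\ell(K\cup\{j\})$.

**Inseparability.** Suppose that both departure sets meet $\Delta$ and that some $S$ separates $i$ and $j$. By faithfulness, no path between copies of $i$ and $j$ is open given $\bar S$.

If $i\in\Delta$, the path $i_1\leftarrow y$ is open. Otherwise, some $\mathcal G_\ell$ contains $i\to u\rightsquigarrow j$ with $u\in\Delta$. This directed path is not open, so $u_\ell$ or one of its descendants is in $\bar S$, and the path $i_\ell\to u_\ell\leftarrow y$ is open. In the same way, we obtain an open path of one or two edges from a copy of $j$ to $y$.

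These two paths share only $y$. Indeed, a middle node is not a copy of $i$ or $j$, by non-adjacency. If both paths have middle nodes, they lie in different components, since no DAG contains both $i\rightsquigarrow j$ and $j\rightsquigarrow i$. Joining the paths at the non-collider $y\notin\bar S$ gives an open path between copies of $i$ and $j$, a contradiction. ∎

### A.3 Proof of Corollary 1

In Case 1, the path $i_1\leftarrow y\to j_1$ is always open. Next, if $i\notin\Delta$ and no component contains $i\rightsquigarrow j$, then $K=\{i\}$ satisfies Lemma 1. This proves Case 3, where every directed path to $j$ is $\Delta$-through. In Case 2, it shows that an inseparable pair has directed paths in both directions, necessarily in different components. If either path avoided $\Delta$, then by (2) it would lie in every component and would close a directed cycle with the other. ∎

## B Generalization to Arbitrary Component DAGs

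Without the tree structure, $K_{ij}$ may violate condition (b). Let $K^*_{ij}$ be the smallest set that contains $i$ and satisfies (b). It is obtained from $K=\{i\}$ by repeatedly adding $\mathrm{ch}_\ell(i)\cap\mathrm{an}^+_\ell(K\cup\{j\})$ for all $\ell$ until nothing changes. This takes at most $|\mathbf V|$ rounds, so the following criterion can be checked in polynomial time.

**Theorem 2 (Separability in Arbitrary DAGs)** *Non-adjacent nodes $i$ and $j$ are separable if and only if, possibly after exchanging $i$ and $j$, the set $K^*_{ij}$ contains no node of $\Delta$ and no child of $j$ in any component.*

**Proof** The set $K^*_{ij}$ contains only $i$ and children of $i$, so it does not contain $j$. Sufficiency is therefore Lemma 1.

For necessity, let $S$ separate the pair, so that no path between their copies is open given $\bar S$. A *route from $i$* is a directed path in one component that starts at $i$ and ends at its first node in $S\cup\{j\}$. A route ending at $j$ would be open, so every route from $i$ ends in $S$ and avoids $j$. Routes from $j$ are defined symmetrically.

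**Step 1: One of the two nodes avoids $\Delta$, together with all its routes.** Suppose not. Then the composite DAG has directed paths $P$ and $Q$ that start at copies of $i$ and $j$, respectively, and end at children of $y$. Each is a single node or an initial segment of a route. On each, only the last node can be in $\bar S$, and every node after the first is in $\bar S$ or has a descendant there.

If $P$ and $Q$ are disjoint, joining their last nodes through $y$ gives an open path. Otherwise, let $z$ be the first node of $P$ that lies on $Q$. It is neither starting node, and following $P$ to $z$ and then $Q$ backwards gives an open path whose only collider is $z$. Both outcomes are contradictions.

**Step 2: The routes supply a set satisfying (b).** Say that $i$ and all its routes avoid $\Delta$. Let $K$ consist of $i$ and the second nodes of its routes, so that $K\cap\Delta=\emptyset$. By (2), every route from $i$ lies in every component. Hence,

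$$K\setminus\{i\}\subseteq\mathrm{ch}_\ell(i)\cap\mathrm{an}^+_\ell(S)\qquad\text{for every }\ell\,.\tag{7}$$

The node $i$ is not a child of $j$. Neither is any $u\in K\setminus\{i\}$, since by (2) and (7) the path $i_1\to u_1\leftarrow j_1$ would be open.

Finally, let $w\in\mathrm{ch}_\ell(i)\cap\mathrm{an}^+_\ell(K\cup\{j\})$. By acyclicity and (7), $w\in\mathrm{an}^+_\ell(S\cup\{j\})$. Thus $w$ is the second node of a route from $i$, and $w\in K$. So $K$ satisfies (b), and $K^*_{ij}\subseteq K$ contains no node of $\Delta$ and no child of $j$. ∎

**Example.** Let $\mathcal G_1$ have the edges $i\to u$, $w\to u$, $u\to j$, and let $\mathcal G_2$ have the edges $i\to u$, $w\to u$, $i\to w$, with $\Delta=\{w,j\}$. Then $K_{ij}=\{i,u\}$ avoids $\Delta$, but $K^*_{ij}=\{i,u,w\}$ does not. The pair is indeed inseparable: blocking $i_1\to u_1\to j_1$ requires conditioning on $u$, which opens $i_2\to w_2\leftarrow y\to j_2$. Thus criterion (4) can fail for arbitrary DAGs, and the enlargement to $K^*_{ij}$ is needed.
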